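# The Regret of Learning Teammates' Task, to All Logarithmic Orders

Claude

*Autonomous unpublished manuscript*

**Abstract** In the ad hoc teamwork model of Melo and Sardinha, an agent must infer its task from the actions of best-responding teammates, without observing rewards. Those authors state an $o(n)$ regret guarantee for a POMDP approach and conjecture $O(\log n)$. We determine the optimal regret of every instance with $M$ distinct teammate behaviors. It equals
$$C_0n+C_1\ln n+C_2\ln\ln n+\dots+C_{M-1}\ln^{(M-1)}n+O(\log^*n),$$
with nonnegative coefficients given by an explicit optimization problem. Every term can be present, and the remainder cannot be improved in general. We also obtain the exact leading term when the horizon is unknown, and when teammates are arbitrarily noisy.

**Keywords** ad hoc teamwork · regret · POMDP

## 1 Introduction

An agent that joins a team without a briefing has to work out what the team is trying to do. If it receives no rewards, its only evidence is the way its teammates react to it. Provoking informative reactions is costly, and this paper computes the cost.

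Melo and Sardinha [15] formalized the problem and gave two guarantees. Their Theorem 1 bounds the regret in predicting teammates by $\sqrt{(n/2)\ln|\mathcal T|}$, where $\mathcal T$ is the set of tasks. Their Theorem 2, our main concern, accounts for the agent's influence on its teammates. It asserts that a POMDP policy has regret $o(n)$, and is followed by the conjecture that the rate is logarithmic.

We make four contributions. First, we expand the regret of the optimal POMDP policy, with the exact coefficient of *every* iterated logarithm. For arbitrary stochastic teammates we find the exact leading term, even when the coefficient of $\ln n$ vanishes (Theorem 2).

Second, we show that a policy that does not know the horizon attains the same leading term (Theorem 3). The conjectured rate is therefore achievable exactly when $C_0=0$. Otherwise no policy has sublinear regret on all tasks, so the guarantee in [15] needs an additional hypothesis.

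Third, we reduce the prediction regret against the target task to the sharp value $\frac12\log_2|\mathcal T|$ (Theorem 1).

Finally, we give matrix games showing that neither the number of terms nor the remainder can be reduced.

## 2 The Cost of Identifying the Task

### 2.1 A Recursive Perspective on Exploration

Exploration that suits one task may be wasteful in another, so the agent must also explore to learn how to explore.

> **Example 1** An agent orders parts from suppliers $0,\dots,d$. Its teammate books one of two couriers for the supplier used last. In task $0$, supplier $0$ is best and the teammate always prefers the first courier. In task $j\ge1$, supplier $j-1$ is poor, and the teammate is indifferent between the couriers of supplier $j$.
>
> Before placing $n$ orders with supplier $0$, the agent should rule out task $1$. This takes about $\log_2n$ orders from supplier $1$. Those orders are wasteful in task $2$, which calls for about $\log_2\ln n$ orders from supplier $2$, and so on. ◇

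We show that this recursion accounts for the regret of every learnable instance, up to $O(\log^*n)$.

### 2.2 Related Work

Within ad hoc teamwork, Ribeiro et al [16] treat unknown tasks under partial observability, with a loss bound containing a term of order $\sqrt n$.

Sharper results come from adaptive control. Following Lai and Robbins [14], Agrawal et al [2] and Graves and Lai [9] identified the optimal coefficient of $\ln n$ in controlled Markov chains. Komiyama et al [13] did so for partial monitoring, where rewards are hidden. Dong and Ma [7] and Wagenmaker and Foster [18] cover general interactive problems. These results determine the optimal regret up to $o(\ln n)$.

The closest work is that of Jun and Zhang [10], on bandits with finitely many hypotheses. They observe that conflicts between exploration plans produce a $\ln\ln n$ term, and give a lower bound indicating that such a term is unavoidable. This is the second level of the recursion above. Their upper bound matches the $\ln n$ term up to a constant factor. Second-order terms also appear in the bandit lower bounds of Garivier et al [8] and in Keener's work on sequential design [12]. We know of no published result with matching constants at all logarithmic orders.

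Several of our tools are classical. The change of measure follows [14]. Guessing a hypothesis and then verifying it follows Chernoff [6] and Karnin [11], and sampling in blocks to limit switching follows Agrawal et al [1].

For prediction on arbitrary sequences, an anytime algorithm of Cai et al, as reported in [4], attains $(1+o(1))\sqrt{(n/2)\ln|\mathcal T|}$ as $|\mathcal T|\to\infty$. Theorem 1 instead exploits the teammate model. It uses Vovk's aggregation method [17] to extend the known bound for a perfect deterministic expert [3, 5] to experts that randomize over ties.

## 3 Determining the Optimal Regret

### 3.1 Notation and Nomenclature

Let $\ell_0(n)=n$ and $\ell_{k+1}=\ln\ell_k$. Let $\log^*n$ be the least $k$ with $\ell_k(n)\le1$. It is $o(\ell_k(n))$ for every fixed $k$.

Write $\mathbb L_k$ for the real span of $\ell_0,\dots,\ell_k$, and $\mathbb L=\bigcup_k\mathbb L_k$. We order $\mathbb L$ by comparison at large $n$, which is the lexicographic order on coefficients. For $h\in\mathbb L$, set
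$$\operatorname{Log}h=\begin{cases}\ell_{k+1}&\text{if $h>0$ and its leading term is a multiple of $\ell_k$,}\\0&\text{if }h\le0.\end{cases}$$
We write $y^\pm=\max\{\pm y,0\}$. Implied constants may depend on the instance, but not on $n$ or on the policy being evaluated.

### 3.2 Problem Formulation

The target task is drawn from a prior $p_0>0$ on a finite set $\mathcal T$. The agent and its teammate have finite action sets $\mathcal A_\alpha$ and $\mathcal A_{-\alpha}$. The state $s_t\in\mathcal A_\alpha^N$ lists the agent's last $N$ actions.

At step $t$, the agent selects an action $a$ and a prediction $\hat b$. In task $\tau$, the teammate simultaneously draws $b_t\sim q_\tau(\cdot\mid s_t)$. The agent observes $b_t$ and earns an unobserved reward $r_\tau(s_t,a,\hat b)$. The functions $q_\tau$ and $r_\tau$ are known.

The model of [15] has *best-response teammates*: $q_\tau(\cdot\mid s)$ is uniform on
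$$\mathcal B_\tau(s)=\operatorname{argmax}_b\sum_{i=1}^NU_\tau(s(i),b),$$
where $U_\tau$ is the payoff matrix of the task. Its reward [15, Eq. (12)] is
$$r_\tau(s,a,\hat b)=q_\tau(\hat b\mid s)\sum_bq_\tau(b\mid s)U_\tau(a,b)-\big(1-q_\tau(\hat b\mid s)\big)\max|U_\tau|.\tag{1}$$
Our theorems allow any rewards, and our examples use (1).

Let $J^*_\tau(n)$ be the largest $n$-step reward of an agent that knows $\tau$. For a policy $P$, define
$$R_n(P,\tau)=J^*_\tau(n)-\mathbb E_\tau\sum_{t=1}^nr_\tau(s_t,a_t,\hat b_t)\ge0,\qquad R_n(P)=\sum_\tau p_0(\tau)R_n(P,\tau).$$
Let $R_n^*=\min_PR_n(P)$. The minimizers $P_n^*$ are the optimal policies of the undiscounted $n$-step POMDP. We start from a given state $s_1$, and discuss an initially empty memory at the end of Section 3.4.

### 3.3 Online Learning Approach

A prediction $P_t$, a distribution on $\mathcal A_{-\alpha}$, has loss $1-P_t(b_t)$. Expert $\tau$ predicts uniformly on $\mathcal B_\tau(s_t)$. Let $L_P$ and $L_\tau$ denote the cumulative losses. Put
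$$\phi_t(\tau,b)=4^{1/|\mathcal B_\tau(s_t)|}\,\mathbf 1[b\in\mathcal B_\tau(s_t)],\qquad w_1=p_0,\qquad w_{t+1}(\tau)=w_t(\tau)\phi_t(\tau,b_t),$$
and predict any distribution satisfying
$$P_t(b)\ge\left(\log_4\frac{\sum_\tau w_t(\tau)\phi_t(\tau,b)}{\sum_\tau w_t(\tau)}\right)^+.\tag{2}$$

**Theorem 1** *Suppose that the teammate always plays a best response for task $\tau$, breaking ties arbitrarily. Then (2) can always be satisfied, and on every history*
$$L_P-L_\tau\le\tfrac12\log_2\big(1/p_0(\tau)\big).$$

*Proof* See Appendix A.1. □

The constant is sharp. Take $d$ suppliers and a uniform prior on the $2^d$ assignments of a preferred courier to each. On a history that uses each supplier once, every predictor has expected loss at least $d/2$, while the target's expert has none.

### 3.4 Decision-Theoretic Approach

The triples $(s,a,\hat b)$ are the edges of a strongly connected directed multigraph on the states. Let $\mathcal C$ be its set of simple cycles.

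A *type* $G$ is a maximal set of tasks that share a teammate behavior $q_G$. Let $M\le|\mathcal T|$ be the number of types, and put
$$r_G=\sum_{\tau\in G}p_0(\tau)r_\tau,\qquad \bar R_n(P,G)=\sum_{\tau\in G}p_0(\tau)R_n(P,\tau).$$
Let $g_\tau$ and $g_G$ be the largest means of $r_\tau$ and $r_G$ over a cycle. The number
$$\kappa_0(G)=\sum_{\tau\in G}p_0(\tau)g_\tau-g_G$$
is nonnegative. It is zero exactly when the tasks in $G$ have a common optimal cycle.

Let $\Delta_G(c)\ge0$ be $g_G$ minus the mean of $r_G$ over $c$. Write $G\prec H$ if $G\ne H$ and $q_G(b\mid s)>0$ always implies $q_H(b\mid s)>0$. In that case, let $I_{GH}(c)$ be the mean of $\mathrm{KL}(q_G(\cdot\mid s)\,\|\,q_H(\cdot\mid s))$ over the states of $c$. We treat $\Delta_G$ and $I_{GH}$ as row vectors indexed by $\mathcal C$.

An *allocation* is a vector $\xi\in\mathbb L^{\mathcal C}$ with $\xi_c\ge0$ and $\sum_c\xi_c=\ell_0$. It describes the time spent on each cycle. Given a family $f=(f_H)$ of nonnegative elements of $\mathbb L$, define
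$$V_G(f)=\min\Big\{\Delta_G\xi:\ \xi\text{ an allocation},\ \ I_{GH}\xi\ge\operatorname{Log}(\Delta_H\xi-f_H)\ \text{ for all }H\succ G\Big\}.\tag{3}$$
The constraint asks for evidence against $H$ equal to the logarithm of what $H$ would lose under $\xi$, beyond the amount $f_H$ that it loses anyway.

**Proposition 1** *The minimum in (3) is attained. Exactly one nonnegative family satisfies $f=V(f)$, and it is reached by applying $V$ to zero $M-1$ times. It has the form*
$$f_G=\sum_{k=1}^{M-1}\kappa_k(G)\,\ell_k,\qquad\kappa_k(G)\ge0.$$

Put $C_k=\sum_G\kappa_k(G)$. The following is our main result.

**Theorem 2**

*(a) For best-response teammates,*
$$R_n^*=\sum_{k=0}^{M-1}C_k\,\ell_k(n)+O(\log^*n),$$
*and the remainder is bounded below by a constant. Moreover, for every optimal policy and every type,*
$$\bar R_n(P_n^*,G)=\sum_{k=0}^{M-1}\kappa_k(G)\,\ell_k(n)+O(\log^*n).$$

*(b) For arbitrary $q_\tau$, let $k\ge1$ be least with $C_k>0$. Then $R_n^*=C_0n+(C_k+o(1))\ell_k(n)$. If there is no such $k$, then $R_n^*=C_0n+O(\log^*n)$.*

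*Proof* We relate (3) to a real optimization problem, show that its value bounds the regret of every policy from below, and construct a policy that attains it. Appendix A.2 gives the details and proves Proposition 1. □

**Theorem 3** *For best-response teammates, there is a single policy $P$, independent of $n$, such that $R_n(P)$ has the asymptotics in Theorem 2(b).*

*Proof* See Appendix A.3. □

We add three observations. First, if $C_0=0$, the policy of Theorem 3 has regret $O(\ln n)$ on every task, since $R_n(P,\tau)\le R_n(P)/p_0(\tau)$. If $C_0>0$, every policy has linear worst-case regret.

Second, suppose that distinct tasks induce distinct teammate behaviors. Then $C_0=0$, and the expansion of $R_n(P_n^*,\tau)$ does not depend on the prior. Indeed, multiplying $\Delta_H$ and $f_H$ by a positive constant leaves the constraints in (3) unchanged.

Third, play in [15] begins with an empty memory. For $N=1$ the first observation is uninformative and nothing changes. In general, the first $N$ steps admit finitely many deterministic strategies, each leading to finitely many posteriors. Up to $O(1)$, the optimal regret is then a finite minimum of averages of the expansions above. Hence it has an expansion of the same form.

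## 4 Evaluation in Explicit Scenarios

All scenarios have best-response teammates, $N=1$, a uniform prior and reward (1).

### 4.1 The e-commerce scenario

The two tasks of [15, Figs. 2 and 3] have the same unique best response to every action, so they form one type. An informed agent earns $6$ per step in either task. The largest entry of the average payoff matrix is $5$, and it can be earned at every step. Thus $C_0=1$. The proof of [15, Theorem 2] uses an informed agent as its benchmark, and here no policy has sublinear regret against that agent on both tasks.

### 4.2 Every order occurs

Let $\mathcal A_{-\alpha}=\mathcal A_\alpha\times\{0,1\}$. For each task and each action $a$, choose $v_\tau(a)\in(0,1]$. Also choose $\mathcal B_\tau(a)$ to be either $\{(a,0)\}$ or $\{(a,0),(a,1)\}$; we call the latter a *tie at $a$*. The payoffs
$$U_\tau(a,b)=-1+|\mathcal B_\tau(a)|\,v_\tau(a)\,\mathbf 1[b\in\mathcal B_\tau(a)]$$
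have these best responses and satisfy $\max|U_\tau|=1$. Substitution in (1) gives
$$r_\tau(s,a,\hat b)=-1+v_\tau(a)\,\mathbf 1[a=s,\ \hat b\in\mathcal B_\tau(a)].\tag{4}$$

> **Example 1 (cont.)** Fix $1\le k\le d$. Let $\mu_j=0$ for $j<k$, and choose any $\mu_j\in(0,1)$ for $k\le j\le d$. Task $0$ has no ties, and $v_0(a)=1-\mu_a$. Task $j\in\{1,\dots,d\}$ has a tie only at $j$, and $v_j=1$ except that $v_j(j-1)=\frac12$.
>
> No type lies above task $j\ge1$, so $f_j=0$. For task $0$, move the time of each cycle, in equal shares, to the loops $(a,a,(a,0))$ at its states. This preserves every $I_{0j}\xi$ and increases no $\Delta_\tau\xi$. So (3) amounts to minimizing $\sum_j\mu_j\xi_j$ subject to $\xi_j\ln2\ge\operatorname{Log}\xi_{j-1}$.
>
> Some $\xi_i$ has order $n$. If $i\ge1$, the objective has order at least $\ell_{k-1}$. If $i=0$, then $\xi_j\ge\ell_j/\ln2$ for all $j\ge1$, and equality is feasible. Therefore
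> $$R_n(P_n^*,0)=\frac1{\ln2}\sum_{j=k}^d\mu_j\,\ell_j(n)+O(\log^*n).$$
> As $M=d+1$, all $M-1$ logarithmic terms can be present, and any of them can lead. ◇

### 4.3 The remainder is necessary

Use (4) with actions $\{1,2\}$. Task $0$ has no ties and $v_0=1$. Task $j\in\{1,2\}$ has a tie only at $j$, with $v_j(j)=1$ and $v_j(3-j)=\frac12$. Splitting time equally between the two loops is feasible and free for task $0$, so every $C_k$ is zero. We show that $R_n^*=\Omega(\log^*n)$.

Take a deterministic optimal policy, and let $Q=12R_n^*+5$. In task $0$ its actions are deterministic. Suppose that they form $w$ maximal constant blocks, ending at $t_1<\dots<t_w=n$, and put $t_0=0$. Rewards are nonpositive, each switch earns $-1$, and $J_\tau^*(n)\ge-1$. Hence $w\le3R_n^*+2\le Q$.

Let $m_j(t)$ count the uses of $j$ among the first $t$ of these actions. In task $j$, the same $t$ actions occur with probability at least $2^{-m_j(t)-1}$, and they lose at least $(t-m_j(t))/2$. Since $R_n(P_n^*,j)\le3R_n^*$, we obtain $t\le Q2^{m_j(t)}$.

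Choosing the action $j$ that is absent from block $i+1$ gives $t_{i+1}\le Q2^{t_i}$. Thus $\log^*\max\{t_i,Q\}$ grows by at most $2$ per block, and $\log^*n\le2w+\log^*Q\le3Q$.

## 5 Conclusions

With best-response teammates, the fixed point of (3) determines the cost of not knowing the task up to $O(\log^*n)$, and this error is tight.

The results concern exact undiscounted planning and the policies constructed below. We make no claim about discounted or approximate solvers, or about computing (3) efficiently. For noisy teammates and for unknown horizons, we have determined only the first term after $C_0n$. Full expansions in those settings are left for future work.

## A Proofs

### A.1 Proof of Theorem 1

The total weight stays positive because $w_t(\tau)>0$. Let $Y$ be the set of actions for which the right side of (2) is positive, and suppose $j=|Y|\ge1$. The function $i\mapsto i4^{1/i}$ is nondecreasing on the positive integers. Hence $\sum_{b\in Y}\phi_t(\sigma,b)\le j4^{1/j}$ for every task $\sigma$. By concavity of the logarithm, the right sides of (2) sum to at most $j\log_44^{1/j}=1$. So $P_t$ exists.

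By (2), step $t$ multiplies the total weight by at most $4^{P_t(b_t)}$. Therefore
$$p_0(\tau)\,4^{\,n-L_\tau}=w_{n+1}(\tau)\le4^{\,n-L_P}.\qquad\square$$

### A.2 Proof of Proposition 1 and Theorem 2

After some preliminaries, the proof has three steps: solving (3), the lower bound, and the upper bound.

#### A.2.1 Preliminary results and notation

Let $\varphi(s)$ be the largest total of $r_G-g_G$ along a finite walk from $s$. It is finite because no cycle has a positive total. For an edge $e$ from $s$ to $s'$, define the *cost*
$$\delta_G(e)=g_G-r_G(e)+\varphi(s)-\varphi(s')\ge0.$$
Its mean over a cycle $c$ is $\Delta_G(c)$. The same construction for $r_\tau$ shows that $J^*_\tau(n)=ng_\tau+O(1)$. Tasks of one type induce the same law on the edges $e_t$ played, so telescoping gives
$$\bar R_n(P,G)=\kappa_0(G)\,n+\mathbb E_G\sum_{t=1}^n\delta_G(e_t)+O(1).\tag{5}$$

Let $X_n=\{x\in\mathbb R_+^{\mathcal C}:\sum_cx_c=n\}$. A walk of length $n$ splits into simple cycles and a path of bounded length. It therefore determines some $x\in X_n$ such that, for any fixed edge function, the total along the walk is the $x$-weighted sum of its cycle means, up to $O(1)$.

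Fix $G$ and a nonnegative family $f$. Let $H$ range over the types with $H\succ G$, and write $I_H=I_{GH}$. For large $n$ and $x\in X_n$, define
$$z_H(x)=(\Delta_Hx-f_H(n))^+,\qquad W(x)=\sum_Hz_H(x)e^{-I_Hx},\qquad F(n)=\min_{x\in X_n}\big[\Delta_Gx+W(x)\big].$$
Nonzero elements of $\mathbb L$ tend to $\pm\infty$. Hence $W(\xi(n))$ is bounded if the allocation $\xi$ is feasible in (3), and tends to infinity otherwise.

**Lemma 1** *There is $K>0$ such that $F(n)\le\Delta_Gx+K\ln(2+W(x))$ for all large $n$ and all $x\in X_n$.*

*Proof* Let $D$ bound all entries of all the vectors $\Delta$, and let $w$ be the uniform distribution on $\mathcal C$. Every state lies on a cycle, so there is $\iota>0$ with $I_Hw\ge2\iota$ for all $H$. Put
$$t=\ln(1+W(x))/\iota,\qquad x'=(1-t/n)x+tw.$$
Since $W(x)\le MDn$, we have $x'\in X_n$ for large $n$. Also $\Delta_Gx'\le\Delta_Gx+Dt$ and $z_H(x')\le z_H(x)+Dt$.

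If $I_Hx\ge\iota n$, then $I_Hx'\ge\iota n$, and the $H$ term of $W(x')$ is at most $Dne^{-\iota n}\le D/\iota$. Otherwise $I_Hx'\ge I_Hx+\iota t$, and that term is at most $(W(x)+Dt)e^{-\iota t}\le1+D/\iota$. Hence $F(n)\le\Delta_Gx+Dt+M(1+D/\iota)$. □

#### A.2.2 Solving the allocation problem

**Lemma 2** *The minimum in (3) is attained, and $F(n)=V_G(f)(n)+O(1)$.*

*Proof* We prove the following claim. Every infinite set of horizons has an infinite subset on which $\Delta_G\xi(n)\le F(n)+O(1)$, for some feasible $\xi$.

This suffices. Every feasible $\xi'$ satisfies $F(n)\le\Delta_G\xi'(n)+O(1)$, so such a $\xi$ is a minimizer. The claim also prevents $V_G(f)(n)-F(n)$ from tending to infinity along any sequence.

*Good sequences.* For $x\in X_n$ and $u=(u_H)\ge0$, put
$$\sigma_1=\sum_H(u_H-I_Hx)^+,\qquad\sigma_2=\sum_He^{-u_H}z_H(x),\qquad\Theta(x,u)=\Delta_Gx+(K+1)\sigma_1+\sigma_2.$$
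Since $W(x)\le e^{\sigma_1}\sigma_2$, Lemma 1 gives
$$\Theta(x,u)-F(n)\ge\sigma_1+\sigma_2-K\ln(2+\sigma_2).$$
Call a sequence of pairs $(x,u)$, indexed by $n$, *good* if $\Theta(x,u)\le F(n)+O(1)$. By the last display, this is equivalent to
$$\Delta_Gx\le F(n)+O(1),\qquad u_H\le I_Hx+O(1),\qquad z_H(x)=O(e^{u_H})\quad\text{for all }H.\tag{6}$$
A good sequence therefore stays good if $u_H$ is replaced by a nonnegative number within $O(1)$ of $\ln(1+z_H(x))$.

*Stages.* At the start of stage $k$ we have a good sequence in which each $H$ is one of two kinds:

- *settled*, with $u_H=\ell_j(n)$ for a fixed $j\in\{1,\dots,k\}$;
- *open*, with $z_H(x)=O(\ell_k)$.

For stage $0$, let $x$ attain $F(n)$, let $u_H=I_Hx$, and declare every $H$ open.

In stage $k$, pass to a subsequence on which $z_H(x)/\ell_k(n)$ converges for each open $H$. If the limit is positive, settle $H$ with $u_H=\ell_{k+1}(n)$. Otherwise keep $H$ open and set $u_H=\ln(1+z_H(x))$. The sequence remains good. Each open $H$ now has $e^{u_H}=o(\ell_k)$, and so $u_H=O(\ell_{k+1})$.

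Next, replace $x$ by a minimizer of $\Theta(\cdot,u)$, which again preserves goodness. We obtain it from the linear program in nonnegative variables
$$\begin{aligned}\text{minimize}\quad&\Delta_Gx+(K+1)\sum_Hy_H+\sum_He^{-u_H}\zeta_H\\ \text{subject to}\quad&\sum_cx_c=n,\qquad I_Hx+y_H-y'_H=u_H,\qquad\Delta_Hx-\zeta_H+\zeta'_H=f_H(n).\end{aligned}\tag{7}$$
This program is feasible and bounded. Its constraint matrix has full row rank and does not depend on $n$. Choose a basis that is both primal and dual feasible, and pass to a subsequence on which the basis is constant. Its solution has $\zeta_H=z_H(x)$.

Let $\omega$ be the basic solution for the same basis when the open $u_H$ are replaced by $0$ on the right-hand side. The entries of $\omega$ belong to $\mathbb L$, and the solution of (7) is $\omega(n)+O(\ell_{k+1})$.

For open $H$, (6) gives $z_H(x)=o(\ell_k)$. The $\zeta_H$ entry of $\omega$ is then $o(\ell_k)$. Being in $\mathbb L$, it is $O(\ell_{k+1})$. Hence $z_H(x)=O(\ell_{k+1})$, and stage $k+1$ can begin.

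*Termination.* At most $M-1$ stages settle a type. We therefore reach a stage $k$ that settles none and for which all $f_H\in\mathbb L_k$. In that stage the entries of $\omega$ lie in $\mathbb L_k$. They are at least $-O(\ell_{k+1})$, so they are nonnegative. The open $\zeta_H$ entries are $O(\ell_{k+1})$, so they are zero.

Dual feasibility does not depend on the right-hand side. Thus $\omega(n)$ is optimal for (7) with the same objective and the modified right-hand side. This modification cannot raise the optimal value, because $(u_H-I_Hx)^+$ is nondecreasing in $u_H$.

Let $\xi$ be the $x$ part of $\omega$, and let $u^0$ be the modified $u$. Since $z_H(\xi(n))=0$ for open $H$, we get $\Theta(\xi(n),u^0)\le F(n)+O(1)$. By (6), $\Delta_G\xi(n)\le F(n)+O(1)$ and $W(\xi(n))$ is bounded on the subsequence. So $\xi$ is feasible, and the claim follows. □

**Lemma 3** *Let $f$ and $f'$ be nonnegative families.*

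1. *$V_G(f)=O(\ell_1)$. If $f-f'=O(\ell_k)$, then $V(f)-V(f')=O(\ell_{k+1})$.*
2. *All coefficients of $V_G(f)$ are nonnegative.*
3. *If all coefficients of $f$ are nonnegative, then $V_G(f)\in\mathbb L_{M-1}$.*

*Proof* Let $\xi$ attain $v=V_G(f)\ge0$.

(1) For the first assertion, apply Lemmas 1 and 2 to an $x$ supported on a cycle with $\Delta_G(c)=0$. For the second, note that $W(\xi(n))=O(\ell_k)$ when $W$ is computed with $f'$. The same lemmas give $V_G(f')\le v+O(\ell_{k+1})$. Now exchange $f$ and $f'$.

(2) The coefficient of $\ell_0$ is zero by (1). Suppose that the coefficient $v_{k+1}$ of $\ell_{k+1}$ is negative. Let $\Psi$ be the linear map that fixes $\ell_0,\dots,\ell_k$ and sends $\ell_j$ to $\epsilon^{j-k}\ell_k$ for $j>k$. For small $\epsilon>0$, it preserves the signs of any given finite list of elements of $\mathbb L$. Apply this to the entries of $\xi$ and to the slacks in (3). Then $\xi'=\Psi\xi$ is an allocation, and $\xi'-\xi=O(\ell_k)$.

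If $\Delta_H\xi-f_H$ is positive of order $\ell_j$ with $j<k$, then so is $\Delta_H\xi'-f_H$, and $I_H\xi'\ge\Psi\ell_{j+1}=\ell_{j+1}$. For every other $H$, we have $z_H(\xi'(n))=O(\ell_k)$. Thus $W(\xi'(n))=O(\ell_k)$, and Lemmas 1 and 2 give $v\le\Psi v+O(\ell_{k+1})$. But the leading term of $\Psi v-v$ is $(\epsilon v_{k+1}+O(\epsilon^2))\ell_k$, which is negative for small $\epsilon$. This is a contradiction.

(3) There are at most $M-1$ information constraints. So for some $0\le k\le M-1$, none of their right sides at $\xi$ equals $\ell_{k+1}$. Let $T$ delete all terms after $\ell_k$. This map is linear and preserves weak inequalities, so $T\xi$ is an allocation.

If the right side for $H$ is $\ell_{j+1}$ with $j<k$, it is unchanged at $T\xi$, and $I_HT\xi\ge\ell_{j+1}$. For every other $H$ we have $T(\Delta_H\xi-f_H)\le0$, and so $\Delta_HT\xi\le Tf_H\le f_H$. Thus $T\xi$ is feasible and $v\le Tv$. By (2), $v=Tv$. □

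*Proof of Proposition 1* Attainment is part of Lemma 2. Let $f^{(0)}=0$ and $f^{(j+1)}=V(f^{(j)})$. By Lemma 3, these families lie in $\mathbb L_{M-1}$, have nonnegative coefficients and no $\ell_0$ term, and satisfy $f^{(j+1)}-f^{(j)}=O(\ell_{j+1})$. Hence $f^{(M)}=f^{(M-1)}$. Two fixed points differ by $O(\ell_k)$ for every $k$, so they coincide. □

From now on, $f$ is the fixed point. We need one scaling property: **replacing every $I_{GH}$ by $\lambda I_{GH}$, with $\lambda>0$, replaces $f$ by $f/\lambda$.** To see this, let $\Gamma$ fix $\ell_0$ and divide each other $\ell_j$ by $\lambda$. Then $\Gamma f=f/\lambda$ and $\operatorname{Log}\Gamma h=\operatorname{Log}h$. The order isomorphism $\lambda\Gamma$ fixes every value of $\operatorname{Log}$. So $\xi\mapsto\Gamma\xi$ maps the feasible set for $(I,f)$ onto that for $(\lambda I,f/\lambda)$, and maps the value $f_G$ to $f_G/\lambda$. Implied constants below may depend on $\lambda$.

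#### A.2.3 Lower bound

Take $\lambda=1$ for best-response teammates, and any $\lambda>1$ otherwise. Fix a policy, and let $x\in X_n$ be the random vector determined by its walk. Put
$$Y_G=\Delta_Gx-f_G(n)/\lambda,\qquad y=\sum_G\mathbb E_GY_G^+.$$
Lemmas 1 and 2 for the scaled problem give, on every history,
$$Y_G^-\le K_1\ln\Big(2+\sum_{H\succ G}Y_H^+e^{-\lambda I_{GH}x}\Big).\tag{8}$$

For $H\succ G$, let
$$\Lambda_H=\sum_{t=1}^n\ln\frac{q_G(b_t\mid s_t)}{q_H(b_t\mid s_t)},\qquad D_H=(\Lambda_H-\lambda I_{GH}x)^+.$$
We check that $\mathbb E_GD_H=O(1)$. For best-response teammates, under $G$ the $t$th summand equals $\ln(|\mathcal B_H(s_t)|/|\mathcal B_G(s_t)|)$. This is the divergence at $s_t$, so $D_H=O(1)$.

For general teammates, let $Z_t$ be the $t$th summand minus $\lambda$ times that divergence. At each state, $Z_t$ is either identically zero or bounded with negative mean. Hence, for some $\eta>0$, every conditional expectation of $e^{\eta Z_t}$ is at most $1$. It follows that $\mathbb E_Ge^{\eta\sum_tZ_t}\le1$, and so $\mathbb E_G(\sum_tZ_t)^+\le1/\eta$, as required.

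The logarithm in (8) is at most
$$\sum_HD_H+\ln\Big(2+\sum_HY_H^+e^{-\Lambda_H}\Big).$$
The policy's own probabilities cancel in likelihood ratios, so $\mathbb E_G[Y_H^+e^{-\Lambda_H}]\le\mathbb E_HY_H^+$. Jensen's inequality now yields
$$\mathbb E_GY_G^-\le K_2\ln(2+y),\qquad\sum_G\mathbb E_GY_G\ge y-MK_2\ln(2+y)\ge\frac y2-O(1).\tag{9}$$
By (5),
$$R_n^*\ge C_0n+\frac1\lambda\sum_Gf_G(n)-O(1).\tag{10}$$

#### A.2.4 Upper bound

Take $\lambda=1$ for best-response teammates, and any $\lambda\in(0,1)$ otherwise. Evaluating optimal allocations of the scaled problem at $n$ gives vectors $x^G\in X_n$ with
$$\Delta_Gx^G=f_G(n)/\lambda,\qquad\big(\Delta_Hx^G-f_H(n)/\lambda\big)^+e^{-\lambda I_{GH}x^G}=O(1)\quad(H\succ G).\tag{11}$$

The policy runs *trials* of the types in cyclic order until one succeeds. A trial of $G$ uses only its own observations. It depends on constants $\beta>0$ and $\nu_1<\nu_2<\cdots$, chosen below.

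1. **Screening.** Follow a walk of bounded length that visits every state at least $|\mathcal A_{-\alpha}|$ times. Fail unless every pair $(s,b)$ with $q_G(b\mid s)>0$ is observed.
2. **Rounds.** Let $m_c=\lceil x^G_c/|c|\rceil$. In round $j$, go to each cycle $c$ in turn and raise its number of completed laps to $\min\{m_c,\nu_j\}$. Ignore observations made while moving between cycles.
3. **Tests.** After lap $i$ of $c$, examine the first $i$ laps of $c$. Fail if they contain an observation that is impossible under $G$. Also fail if, for some $H\succ G$, their log-likelihood ratio of $G$ against $H$ is below $\lambda i|c|I_{GH}(c)-\beta$.

The trial succeeds if it completes all its laps without failing. We may regard the laps of the different cycles as independent i.i.d. sequences drawn in advance.

*Tests under $G$.* For best-response teammates, the log-likelihood ratio is exactly $i|c|I_{GH}(c)$, so no test fails. In general, the ratio is identically zero when $I_{GH}(c)=0$. When $I_{GH}(c)>0$, Hoeffding's inequality bounds the probability of falling below the threshold at lap $i$ by $e^{-\theta_0(i+\beta)}$, with $\theta_0>0$ independent of $\beta$. Fix $\beta$ so large that the probability of any test failing is at most $\frac12$. A trial of the true type then succeeds with probability bounded away from zero.

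*Tests under $H\ne G$.* Screening surely fails unless $H\succ G$. If $H\succ G$, a change of measure gives
$$\mathbb P_H[\text{the first $i$ laps of $c$ pass}]\le e^{\beta-\lambda i|c|I_{GH}(c)}.\tag{12}$$
Multiplying over cycles, the trial succeeds with probability $O(e^{-\lambda I_{GH}x^G})$.

Moreover, there is $\theta>0$ such that, under $G$ or any $H\succ G$, the test of $c$ first fails at lap $i$ with probability $O(e^{-\theta i})$. When $I_{GH}(c)>0$, this follows from (12). When $I_{GH}(c)=0$, the laps have the same law as under $G$, and the previous paragraph applies.

*The schedule.* Let $\nu_{j+1}=\lceil e^{\theta\nu_j/2}\rceil$. Choose the integer $\nu_1\ge\max\{2,2/\theta\}$ so large that $e^{\theta\nu/2}\ge\nu^2$ for all $\nu\ge\nu_1$. Then $\nu_{j+2}\ge e^{\nu_j}$, so a trial has $O(\log^*n)$ rounds.

Failure in round $j+1$ has probability $O(e^{-\theta\nu_j})$ and occurs within $O(\nu_{j+1})$ steps. Since $\sum_j\nu_{j+1}e^{-\theta\nu_j}<\infty$, every trial satisfies
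$$\mathbb E_H\big[\text{duration}\cdot\mathbf 1[\text{failure}]\big]=O(1).\tag{13}$$

*Total cost.* Let $H$ be the true type. A successful trial lasts at least $n$ steps, and costs are nonnegative. We may therefore bound the cost by continuing past the horizon until a trial succeeds.

All the estimates above hold conditionally on earlier trials. So the expected number of trials is $O(1)$, and by (13) the failed trials cost $O(1)$ in expectation.

A successful trial of $G$ costs at most $\Delta_Hx^G+O(\log^*n)$. For $G\prec H$, such a trial occurs with probability $O(e^{-\lambda I_{GH}x^G})$. By (11),
$$\mathbb E_H\sum_{t=1}^n\delta_H(e_t)\le f_H(n)/\lambda+O(\log^*n).\tag{14}$$

*Conclusion.* With $\lambda=1$, equations (5), (10) and (14) give the expansion of $R_n^*$ in part (a). For an optimal policy, $\sum_G\mathbb E_GY_G=O(\log^*n)$. Then (9) gives $y=O(\log^*n)$, and hence $\mathbb E_G|Y_G|=O(\log^*n)$ for every $G$. With (5), this completes (a). Part (b) follows by letting $n\to\infty$ and then $\lambda\to1$ in (10) and (14). □

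### A.3 Proof of Theorem 3

The lower bound follows from Theorem 2. By (5), it remains to bound the expected costs.

If $f=0$, run the policies of Appendix A.2.4 one after another, with horizons $n_i$ satisfying $\log^*n_i=2^i$. By (14), the expected cost up to time $n$ is bounded by a geometric sum of order $\log^*n$.

Otherwise, let $k\ge1$ be least with $C_k>0$, so that $f=O(\ell_k)$. Let $\xi^G$ attain $V_G(0)$. Lemma 3(1) and feasibility give
$$\Delta_G\xi^G=f_G+O(\ell_{k+1}),\qquad\Delta_H\xi^G(n)\,e^{-I_{GH}\xi^G(n)}=O(1)\quad(H\succ G).\tag{15}$$
Let $n_i$ be the least integer with $\ell_k(n_i)\ge i^2$. Choose $i_0$ so that all $\xi^G_c$ are nonnegative and nondecreasing from $n_{i_0}$ on.

We again run trials in cyclic order. A trial of $G$ now consists of screening followed by phases $i=i_0,i_0+1,\dots$ Phase $i$ raises the lap count of each $c$ to $\lceil\xi^G_c(n_i)/|c|\rceil$, scheduling the additional laps in rounds as before. After screening, the trial fails only if a lap contains an observation that is impossible under $G$.

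Let $J$ be least with $n_J\ge n$. No trial goes beyond phase $J$ by time $n$, so we truncate trials there. Let $H$ be the true type. The expected number of trials is again $O(1)$. Screening, rounding and moves between cycles cost $O(J\log^*n_J)$ per trial.

A trial of $G\prec H$ completes phase $i$ with probability at most $e^{-I_{GH}\xi^G(n_i)}$. Summing over the last completed phase and using (15), its completed phases contribute a further $O(J)$ in expectation. The test has no memory, so (13) applies to each phase separately. The failed phase therefore also contributes $O(J)$.

At most one trial of $H$ passes screening, since such a trial never fails. Its remaining cost is at most $\Delta_H\xi^H(n_J)$. Altogether,
$$\mathbb E_H\sum_{t=1}^n\delta_H(e_t)\le\kappa_k(H)\,\ell_k(n_J)+O\big(\ell_{k+1}(n_J)+J\log^*n_J\big).$$
Finally, $J=\sqrt{\ell_k(n)}+O(1)$, so $\ell_k(n_J)=(1+o(1))\ell_k(n)$. Since $\log^*n_J=O(\ln J)$, the error term is $o(\ell_k(n))$. Summing over $H$ completes the proof. □
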